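# Calibrating conditional efficiency measures: confidence intervals and optimal bandwidths from held-out scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jeong, Park and Simar (2006) derived limit distributions for the conditional FDH and DEA estimators under undersmoothing. They left open the choice of the bandwidth and the construction of intervals free of unknown quantities. We treat both problems by scoring units that were held out when the frontier was estimated. Suppose that inefficiency has a positive density at the frontier, and that the estimation error is with high probability below a known tolerance, which may vanish arbitrarily slowly. Then the held-out scores reveal the distribution of the error across units, for any estimator. An exact identity gives a finite-sample bound on the average coverage error of the resulting intervals. The bound involves neither the dimension nor the smoothness or shape of the frontier. We then consider a fixed unit at which the density is Lipschitz and the frontier is smooth, nondegenerate and has a nonzero environmental gradient. There the same construction selects a bandwidth whose mean squared relative error, with loss capped at one, is asymptotically the smallest possible. At this bandwidth the interval has asymptotically exact pointwise coverage.

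**Keywords** Conditional frontier, conditional DEA, conditional FDH, bandwidth selection, confidence interval, conformal inference, oracle inequality

## Introduction

A conditional efficiency score compares a producer with the best practice available in its own environment. Such scores were introduced by Cazals, Florens and Simar (2002) and Daraio and Simar (2005, 2007). They are estimated by applying FDH or DEA to the units whose environments fall in a window. The user must choose the width of the window, and must say how far the estimate may be from the truth. The limit theory of Jeong, Park and Simar (2006) settles neither matter. Its limit laws contain unknown densities and derivatives of the frontier, and they hold only when the window is so narrow that its bias is negligible.

Both matters concern the distribution of the estimation error. We show that this distribution can be read from the data. The logarithmic score of a held-out unit is the sum of the estimation error and the unit's true inefficiency. The density of inefficiency jumps at zero. Hence, near zero, the *density* of the held-out scores is approximately proportional to the *distribution function* of the error. We turn this observation into three results.

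First, a randomized support line of the held-out scores gives confidence bounds whose average coverage obeys a finite-sample inequality (Theorem 1). The estimator is arbitrary, provided that its error is mostly below a known tolerance. The coverage is asymptotically exact within every fixed subpopulation (Corollary 1).

Second, under the same proviso, the bounds are close to the true quantiles of the error. They also select among many estimators with a constant-one oracle inequality for trimmed squared error (Theorems 2 and 3).

Third, at a fixed unit satisfying local regularity conditions, including a nonzero environmental gradient, we solve the bandwidth problem posed by Jeong, Park and Simar (2006). The selected bandwidth asymptotically minimizes their criterion, capped so as to be finite. The interval remains asymptotically exact after the selection, although the bias is then of the same order as the stochastic error (Theorem 4).

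Section 1 recalls the model and earlier work. Section 2 relates the held-out scores to the estimation error. Section 3 presents the procedure and its properties for an arbitrary estimator. Section 4 treats conditional FDH and DEA at a fixed unit, and Section 5 discusses the limits of the results.

## 1 Conditional frontier analysis

### 1.1 The model

A unit has inputs $X\in R_+^p$, outputs $Y\in R_+^q$ and environment $Z\in R^r$, where $p,q,r\ge1$. Put $d=p+q$. Let $\Psi_z$ be the set of input-output pairs feasible in environment $z$, so that $(X,Y)\in\Psi_Z$ almost surely. The conditional input efficiency score is

$$\theta(x,y\mid z)=\inf\{t>0\mid (tx,y)\in\Psi_z\}.$$

We suppose that $X\neq0$ and $\theta(X,Y\mid Z)>0$ almost surely. We observe $n$ independent copies of $(X,Y,Z)$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is a fixed norm on $R^r$.

### 1.2 Nonparametric estimation

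Given a bandwidth $h$, the *window* at $z$ is $\{z'\mid\|z'-z\|\le h/2\}$. The conditional FDH set is the free disposal hull of the pairs $(X_i,Y_i)$ with $Z_i$ in the window. The conditional DEA set is its convex hull. Substituting either set for $\Psi_z$ gives an estimator $\hat\theta_h(x,y\mid z)$, with $\inf\emptyset=\infty$. We write $\kappa=1/d$ for FDH and $\kappa=2/(d+1)$ for DEA.

More generally, an *estimator* is any measurable data-dependent function $\hat\theta$ with values in $[0,\infty]$ such that

$$\hat\theta(tx,y\mid z)=\hat\theta(x,y\mid z)/t,\qquad t>0. \tag{1}$$

The radial score relative to any estimated production set has this property.

### 1.3 Statistical inference

Jeong, Park and Simar (2006) obtained limit laws at the rate $(nh^r)^{-\kappa}$, assuming the localization bias to be of smaller order. They proposed choosing $h$ by estimating $E(\hat\theta_h/\theta-1)^2$, and left this for future work. Bădin, Daraio and Simar (2010) cross-validated the conditional density instead. Bădin, Daraio and Simar (2019) pointed out that this may give the wrong rate for the frontier, and proposed a bootstrap selector. Daraio, Simar and Wilson (2018) developed inference for means of conditional scores. For smooth boundary curves, Hall and Park (2004) studied bandwidth choice, and Jirak, Meister and Reiß (2014) constructed rate-adaptive estimators. For conditional FDH or DEA, we know of no selector proved to attain the minimal risk, and of no interval proved to be valid after such a selection.

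Coverage on average over the points of evaluation goes back to Wahba (1983); see also Hall and Horowitz (2013) and Cai, Low and Ma (2014). Calibration on held-out units is the idea of split conformal prediction (Vovk, Gammerman and Shafer, 2005), whose target is an observable response. Our target is never observed. Zheng, Zhou and Zhu (2026) study conformal sets for latent variables in other observation models. The use of a jump in a noise density for isotonic deconvolution appears in van Es, Jongbloed and van Zuijlen (1998), where the noise law is known.

The closest technical precedent is the support line procedure for multiple testing of Soloff, Xiang and Fithian (2024). Their Lemma 2 computes the Lebesgue measure of the positions at which one observation becomes the contact point of a support line. They also estimate the slope from a separate window. Our Lemma 1 adapts both devices. The additional step is to draw the confidence bound at random from that set of positions, which turns the computation into a coverage statement for a latent error.

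## 2 Probabilistic formulation of the estimation error

Split the data into a calibration sample of $m$ units and a training sample of $n-m$ units. Compute $\hat\theta$ from the training sample in any way. In Sections 2 and 3, probabilities are conditional on the training sample unless stated otherwise.

Call $W=(X/|X|,Y,Z)$ the *ray* of a unit and $U=-\log\theta(X,Y\mid Z)\ge0$ its *inefficiency*. By (1), the error

$$D(w)=\log\theta(x,y\mid z)-\log\hat\theta(x,y\mid z)\in[-\infty,\infty]$$

depends on $(x,y,z)$ only through its ray $w$. For each calibration unit we observe

$$R_j=-\log\hat\theta(X_j,Y_j\mid Z_j)=D(W_j)+U_j,\qquad j=1,\dots,m.$$

**Assumption 1** Given $W=w$, the variable $U$ has a density $f(u\mid w)$, and $f(u\mid w)\to f(0\mid w)=a(w)>0$ as $u\downarrow0$. The function $\bar f(w)=\sup_u f(u\mid w)$ satisfies $E\bar f(W)<\infty$.

The functions $f$ and $a$ are unknown, and no regularity in $w$ is required. We put $f(u\mid w)=0$ for $u\notin[0,\infty)$.

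Fix a tolerance $\tau>0$ and define

$$\eta(w)=\begin{cases}\sup_{0\le u\le4\tau}|f(u\mid w)-a(w)| & \text{if } |D(w)|\le\tau,\\ \bar f(w)&\text{otherwise.}\end{cases}$$

The mean of $\eta(W)$ is small when $\tau$ is small and the error seldom exceeds $\tau$. The error may be far smaller than $\tau$. For example, $\tau=1/\log n$ serves for every estimator that converges at some polynomial rate.

A *cell* is a measurable set $B$ of rays with positive probability. Statements about one cell use Assumption 1 only on that cell. Put

$$A_B=E\{a(W)I(W\in B)\},\qquad Q_B(dw)=A_B^{-1}a(w)I(w\in B)P(W\in dw),$$

$$G_B(t)=Q_B(D\le t),\qquad \eta_B=A_B^{-1}E\{\eta(W)I(W\in B)\}.$$

The law $Q_B$ is the limit, as $u\downarrow0$, of the law of $W$ given $W\in B$ and $U\le u$. It describes the nearly efficient units of the cell, and $G_B$ is the distribution of the error over their rays.

On the event $W\in B$, the score $R$ has the sub-density

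$$\varphi_B(t)=E\{f(t-D(W)\mid W)I(W\in B)\},\qquad t\in R.$$

For $t\le3\tau$ we have $|f(t-D(w)\mid w)-a(w)I(D(w)\le t)|\le\eta(w)$. For $\tau\le t\le3\tau$ the same bound holds with the indicator replaced by one. Also $a(w)I(D(w)>\tau)\le\eta(w)$. Integrating these inequalities gives

$$\left|\frac{\varphi_B(t)}{A_B}-G_B(t)\right|\le\eta_B\ \ (t\le3\tau),\qquad \left|\frac{\varphi_B(t)}{A_B}-1\right|\le\eta_B\ \ (\tau\le t\le3\tau),\qquad G_B(\tau)\ge1-\eta_B. \tag{2}$$

## 3 Calibration of an arbitrary estimator

### 3.1 The procedure

Fix a cell $B$ and a level $\beta\in(0,1)$. Define

$$N(t)=\#\{j\mid W_j\in B,\ R_j<t\},\qquad L=N(3\tau)-N(2\tau),$$

$$b=\beta(L+1)/\tau,\qquad K(t)=N(t)-bt\quad(t\le2\tau).$$

By (2), the expected slope of $K$ is about $mA_B\{G_B(t)-\beta\}$. Its minimum should therefore lie near the $\beta$-quantile of the error. Draw $\omega$ uniformly from $[0,1]$, independently of the data, and set

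$$\hat t_\beta=\hat t_{\beta,B}=\min\{t\le2\tau\mid K(t)\le\min K+\omega\}. \tag{3}$$

The minima exist because $K$ is lower semicontinuous and $K(t)\to\infty$ as $t\to-\infty$. The confidence interval for a unit with ray in $B$ is

$$\left(\hat\theta\exp(\hat t_{\alpha/2}),\ \hat\theta\exp(\hat t_{1-\alpha/2})\right]. \tag{4}$$

The same $\omega$ is used at all levels, and then $\hat t_\beta$ is nondecreasing in $\beta$. Indeed, for $t\le 2\tau$ the event $\hat t_\beta\le t$ is equivalent to

$$\min_{t'\le t}\{N(t')+b(t-t')\}\le\min_{t\le t'\le2\tau}\{N(t')-b(t'-t)\}+\omega .$$

The left side is nondecreasing in $b$ and the right side is nonincreasing.

### 3.2 Coverage

The randomization in (3) produces an exact identity. It uses only that the calibration units are independent and identically distributed and that $\varphi_B$ exists.

**Lemma 1** *Add one independent unit to the calibration sample, and let $L^+$ and $K^+$ be the resulting versions of $L$ and $K$. Let $t^+$ be the smallest minimizer of $K^+$. Then*

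$$E\varphi_B(\hat t_\beta)=\frac{\beta}{(m+1)\tau}\,E\{(L^++1)I(t^+<2\tau)\}.$$

Proof. Fix the first $m$ units and put

$$\mathcal S=\{t\le2\tau\mid K(t')>K(t)\text{ for all }t'<t,\ \ K(t)\le\min K+1\}.$$

The function $K$ is left-continuous and has slope $-b$ between finitely many upward jumps. Its running minimum is therefore continuous. Hence $\mathcal S$ is a finite union of intervals, which $K$ maps one-to-one onto $[\min K,\min K+1]$ with slope $-b$. The point $\hat t_\beta$ is the preimage of $\min K+\omega$. So $\hat t_\beta$ has the constant density $b$ on $\mathcal S$.

Suppose that the new unit has $W_{m+1}\in B$ and a finite score $R_{m+1}=t<2\tau$. Then $L^+=L$ and $K^+(t')=K(t')+I(t'>t)$. Thus $t^+=t$ if and only if $t\in\mathcal S$. With $b^+=\beta(L^++1)/\tau$ we obtain

$$E\{b^+I(W_{m+1}\in B,\ t^+=R_{m+1}<2\tau)\}=E\left\{b\int_{\mathcal S}\varphi_B(t)\,dt\right\}=E\varphi_B(\hat t_\beta).$$

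By exchangeability, the left side is unchanged when the index $m+1$ is replaced by any other index. A minimizer of $K^+$ below $2\tau$ must be the score of a unit in $B$, and finite scores are almost surely distinct. Summing over the $m+1$ units proves the lemma. ■

The number $EG_B(\hat t_\beta)$ is the probability that $D\le\hat t_\beta$ on a ray drawn from $Q_B$. It is the coverage of the one-sided bound $\theta\le\hat\theta\exp(\hat t_\beta)$.

**Theorem 1** *Under Assumption 1, for every estimator, every $m\ge1$, $\tau>0$ and $\beta\in(0,1)$, and every partition $\mathcal B$ of the rays into $J$ cells,*

$$\sum_{B\in\mathcal B}A_B\left|EG_B(\hat t_{\beta,B})-\beta\right|\le\frac{6E\eta(W)}{1-\beta}+\frac{5J}{(1-\beta)^2m\tau}.$$

Proof. Fix $B$. Write $\mu=(m+1)\tau A_B$ and $\bar\beta=1-\beta$, and let $\mathcal E$ be the event $t^+=2\tau$. Let $L'$ count those of the $m+1$ units that have rays in $B$ and scores in $[\tau,2\tau)$. By (2), both $EL'$ and $EL^+$ are within $\eta_B\mu$ of $\mu$. Lemma 1 and (2) give

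$$|EG_B(\hat t_\beta)-\beta|\le2\eta_B+\mu^{-1}+\mu^{-1}E\{(L^++1)I(\mathcal E)\}. \tag{5}$$

On $\mathcal E$ we have $K^+(2\tau)\le K^+(\tau)$, that is, $L'\le\beta(L^++1)$.

Of the counts $L'$ and $L^+$, take the one with the larger mean and thin its points independently so that the means agree. Call the resulting counts $L_1\le L'$ and $L_2\le L^+$, and put $S=L_1+L_2$. Then $E(L^+-L_2)\le2\eta_B\mu$. Given $S$, the count $L_2$ is binomial with parameters $S$ and $1/2$, so $E\{(L_2-L_1)^2\mid S\}=S$.

On $\mathcal E$ we have $\bar\beta(L^++1)\le L^++1-L_1$ and $S\le2(L^++1)$. Therefore, on $\mathcal E$ and with $0/0=0$,

$$\frac{\bar\beta}{2}(L^++1)\le(L^+-L_2)+1+(L_2-L_1)-\frac{\bar\beta S}{4}\le(L^+-L_2)+1+\frac{(L_2-L_1)^2}{\bar\beta S}.$$

The last expression is always nonnegative. Taking expectations gives

$$E\{(L^++1)I(\mathcal E)\}\le4\eta_B\mu/\bar\beta+4/\bar\beta^2.$$

Hence the right side of (5) is at most $6\eta_B/\bar\beta+5/(\bar\beta^2\mu)$. Multiply by $A_B$ and sum over the cells. ■

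For example, suppose that $f$ is Lipschitz in $u$ near zero, uniformly in $w$, and that $|D|\le\tau$. With one cell the coverage error is then $O(\tau+1/(m\tau))$, whatever the dimensions $p,q,r$.

Refining the partition removes the weight $a(w)$. In the next statement, probabilities include the training sample, and $(X,Y,Z)$ is a unit independent of both samples. An observed unit can play this role if it is left out of both.

**Corollary 1** *Let Assumption 1 hold. Suppose that $\tau_n\to0$ and $P(|D(W)|>\tau_n)\to0$. Let $\mathcal B_n$ be nonrandom nested partitions that together generate the Borel sets, with $J_n=o(m\tau_n)$ cells. Compute (4) in the cell containing $W$. Then, for every fixed measurable set $\Omega$ of positive probability,*

$$P\{\theta(X,Y\mid Z)\text{ lies in the interval }(4)\mid(X,Y,Z)\in\Omega\}\to1-\alpha.$$

Proof. We have $E\eta(W)\to0$ by dominated convergence and the integrability of $\bar f$. Let $\nu(dw)=a(w)P(W\in dw)$ and $\chi(w)=P(\Omega\mid W=w)/a(w)$. Then $\nu$ is finite and $\chi\in L^1(\nu)$. The $\nu$-averages $\chi_k$ of $\chi$ over the cells of $\mathcal B_k$ converge to $\chi$ in $L^1(\nu)$, by martingale convergence. Now

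$$P\{\Omega,\ D(W)\le\hat t_\beta\}-\beta P(\Omega)=E\left[a(W)\chi(W)\{I(D(W)\le\hat t_\beta)-\beta\}\right].$$

For $n\ge k$, the function $\chi_k$ is constant on the cells of $\mathcal B_n$. So the absolute value of the right side is at most $\int|\chi-\chi_k|\,d\nu$ plus $\sup|\chi_k|$ times the expected bound of Theorem 1. Let $n\to\infty$ and then $k\to\infty$. Finally subtract the results for $\beta=1-\alpha/2$ and $\beta=\alpha/2$. ■

Some prior control of the error is needed by any method based on the scores alone. Let $U$ be exponential with rate $k\ge1$. Independently, let $D$ be zero with probability $1/k$ and standard exponential otherwise. Laplace transforms show that $D+U$ is standard exponential for every $k$.

### 3.3 Length of the intervals and selection of an estimator

**Theorem 2** *Let Assumption 1 hold, let $m\ge2$ and $\varepsilon,\xi\in(0,1)$, and put*

$$\Delta=\frac{100\log(2m^2/\xi)}{\varepsilon^2mA_B}.$$

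*Suppose that $\eta_B\le\varepsilon/10$ and $\Delta\le\tau$. Then, with probability at least $1-\xi$, for all $\beta$ and $\omega$,*

$$G_B(\hat t_\beta-\Delta)-\varepsilon<\beta<G_B(\hat t_\beta+\Delta)+\varepsilon. \tag{6}$$

Proof. Drop the subscript $B$. Put $\varepsilon'=\varepsilon/10$ and $\ell=\log(2m^2/\xi)\ge1$, so that $\ell=\varepsilon'^2mA\Delta$. For an interval $\mathcal I$, let $N(\mathcal I)$ count the scores from the cell that fall in it, and let $\pi(\mathcal I)=\int_{\mathcal I}\varphi$.

Divide the line into $m$ intervals of $\pi$-mass at most $1/m$. Apply Bernstein's inequality to the at most $m^2$ unions of consecutive pieces. Any interval lies between two such unions, possibly empty, whose masses differ from its own by at most $2/m$. Thus, with probability at least $1-\xi$, every interval satisfies

$$|N(\mathcal I)-m\pi(\mathcal I)|\le\sqrt{2\{m\pi(\mathcal I)+2\}\ell}+\ell+2\le\varepsilon'm\pi(\mathcal I)+\ell/\varepsilon'.$$

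If $\mathcal I\subset(-\infty,3\tau]$ has length $|\mathcal I|\ge\Delta$, then (2) bounds the right side by $2.1\varepsilon'mA|\mathcal I|$. Also $1\le0.1\varepsilon'mA\Delta$. Taking $\mathcal I=[2\tau,3\tau)$ gives $|b/(mA)-\beta|\le4\varepsilon'$. Taking $\mathcal I=[t,t+\Delta)$ with $t+\Delta\le2\tau$ then gives

$$G(t)-\beta-8\varepsilon'\le\frac{K(t+\Delta)-K(t)}{mA\Delta}\le G(t+\Delta)-\beta+8\varepsilon'.$$

By (3), $K(\hat t_\beta-\Delta)>K(\hat t_\beta)$. Hence $G(\hat t_\beta-\Delta)\le\beta+8\varepsilon'$.

If $\hat t_\beta+\Delta\le2\tau$, then $K(\hat t_\beta+\Delta)\ge K(\hat t_\beta)-1$, and hence $G(\hat t_\beta+\Delta)\ge\beta-9\varepsilon'$. Otherwise $G(\hat t_\beta+\Delta)\ge G(\tau)\ge1-\varepsilon'$. ■

Let $t_\beta$ be the $\beta$-quantile of $G_B$. For $\varepsilon<\beta<1-\varepsilon$, inequality (6) implies

$$t_{\beta-\varepsilon}-\Delta\le\hat t_\beta\le t_{\beta+\varepsilon}+\Delta.$$

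For a fixed cell and fixed $\varepsilon$ and $\xi$, the margin $\Delta$ is of order $\log m/m$. So the length of (4) follows the actual error of the estimator, and not the tolerance $\tau$.

We next compare estimators. For a law $G$ on $[-\infty,\infty]$, let $\rho_G$ be the quantile function of the absolute value of a variable with law $G$. Define the trimmed root mean square

$$\sigma_\varepsilon(G)=\left\{\int_0^{1-\varepsilon}\rho_G(\beta)^2\,d\beta\right\}^{1/2}.$$

Consider $M$ estimators, with error laws $G_1,\dots,G_M$ in a cell $B$. Let $\hat G_k$ be the law of $\hat t_\beta$ for the $k$-th estimator, when $\beta$ is uniform on $(0,1)$ and everything else is fixed. Select

$$\hat k=\arg\min_k\sigma_{3\varepsilon}(\hat G_k), \tag{7}$$

taking the smallest index in case of a tie.

**Theorem 3** *Let $\varepsilon<1/5$, and define $\Delta$ with $\xi/M$ in place of $\xi$. Suppose that each estimator satisfies the conditions of Theorem 2. Then, with probability at least $1-\xi$, inequality (6) holds for all $M$ estimators and*

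$$\sigma_{5\varepsilon}(G_{\hat k})\le\min_k\sigma_\varepsilon(G_k)+2\Delta.$$

Proof. The first claim follows from a union bound. Work on that event, fix an estimator, and let $t\ge0$.

By (6), $\hat t_\beta>t+\Delta$ implies $\beta>G(t)-\varepsilon$. Likewise $\hat t_\beta<-t-\Delta$ implies $\beta<G([-\infty,-t))+\varepsilon$. Also, $|\hat t_\beta|\le t$ implies $G(-t-\Delta)-\varepsilon<\beta<G(t+\Delta)+\varepsilon$. Measuring these sets of $\beta$ gives

$$\hat G([-t-\Delta,t+\Delta])\ge G([-t,t])-2\varepsilon,\qquad G([-t-\Delta,t+\Delta])\ge\hat G([-t,t])-2\varepsilon.$$

Hence $\rho_{\hat G}(\beta)\le\rho_G(\beta+2\varepsilon)+\Delta$ and $\rho_G(\beta)\le\rho_{\hat G}(\beta+2\varepsilon)+\Delta$ for $\beta<1-2\varepsilon$. By Minkowski's inequality and (7), for every $k$,

$$\sigma_{5\varepsilon}(G_{\hat k})\le\sigma_{3\varepsilon}(\hat G_{\hat k})+\Delta\le\sigma_{3\varepsilon}(\hat G_k)+\Delta\le\sigma_\varepsilon(G_k)+2\Delta.\qquad\blacksquare$$

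One crude pilot estimator is enough to bring all candidates within the tolerance. Truncate each $\log\hat\theta_k$ to lie within $\tau/2$ of the logarithm of the pilot. On every ray where the pilot errs by at most $\tau/2$, this gives $|D_k|\le\tau$ and does not increase $|D_k|$.

## 4 Statistical analysis of conditional FDH and DEA at a fixed unit

Fix $(x_0,y_0,z_0)$, where $x_0$ and $y_0$ have positive components and $\theta_0=\theta(x_0,y_0\mid z_0)\in(0,1]$. Let $w_0$ be its ray and $v_0=(\theta_0x_0,y_0)$ its frontier point. From now on probabilities are unconditional. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Assumption 2** For $z$ near $z_0$, the set $\Psi_z$ is closed and free disposable. The function $\theta$ is continuously differentiable in $(x,y,z)$ near $(v_0,z_0)$, and $\gamma=\nabla_z\theta(v_0\mid z_0)\ne0$.

**Assumption 3** The vector $(X,Y,Z)$ has a bounded density with bounded support. Near $(v_0,z_0)$, this density is a positive Lipschitz function times $I(\theta\le1)$. Its value at $(v_0,z_0)$ is denoted by $f_0$.

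**Assumption 4F** No partial derivative of $\theta$ with respect to $(x,y)$ vanishes at $(v_0,z_0)$.

**Assumption 4D** For $z$ near $z_0$, the set $\Psi_z$ is convex. The function $\theta$ is twice continuously differentiable near $(v_0,z_0)$. Its Hessian in $(x,y)$ at that point is positive definite on the tangent hyperplane of the frontier.

Assumption 4F is used for FDH and Assumption 4D for DEA. Note that 4D implies 4F. If a partial derivative vanished, that coordinate direction would be tangent and $\theta$ would have a strict local minimum along it. This contradicts free disposability.

Let $\hat\theta_h$ be the estimator based on the training sample, with error $D_h(w)$. Let $\tilde\theta_h$ be the usual estimator of $\theta_0$ based on all $n$ units. Put $\tilde D_h=\log(\theta_0/\tilde\theta_h)$, and let $F_{n,h}$ be its distribution function. The risk is

$$\mathrm{MSE}(h)=E\min\{(\tilde\theta_h/\theta_0-1)^2,1\}.$$

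A cap is needed because $\tilde\theta_h=\infty$ with positive probability. Define

$$s(h)=h+(nh^r)^{-\kappa},\qquad\delta_n=n^{-\kappa/(1+\kappa r)}.$$

Then $s(h)\ge\delta_n$ for all $h$, and $s(h)=O(\delta_n)$ exactly when $h\asymp\delta_n$.

We apply Section 3 with

$$\tau=1/\log n,\qquad\varepsilon=\tau^{1/2},\qquad m=\lfloor n\tau^2\rfloor,$$

$$B_n=\{w\mid|w-w_0|\le\tau,\ \|z-z_0\|>\tau^2\},\qquad\mathcal H=\{h=(1+\varepsilon)^{-k}\mid k\in\{0,1,\dots\},\ s(h)\le\tau^2\}.$$

Here $z$ is the environmental component of $w$, and $\lfloor\cdot\rfloor$ is the integer part. None of these choices involves an unknown quantity. The grid $\mathcal H$ has $O(\tau^{-3/2})$ elements. Let $G_h$ be the error law of $\hat\theta_h$ in $B_n$. Let $\hat h\in\mathcal H$ be selected by (7), and let $\hat t_\beta$ be the bound (3) for $\hat\theta_{\hat h}$ in $B_n$.

We first need limit laws without undersmoothing. The argument follows the rescalings of Park, Simar and Weiner (2000) and Jeong and Park (2006), but retains the movement of the frontier within the window. The procedure itself never uses these laws.

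**Lemma 2** *Let Assumptions 2, 3 and 4F or 4D hold. Let $D_h(w)$ be computed from $n'$ observations, where $n/2\le n'\le n$, and write $s=s(h)$.*

*(i) For $w$ near $w_0$ and $s\le c$, we have $D_h(w)\le Ch$ almost surely, and*

$$P(|D_h(w)|>Ts)\le Ce^{-cT},\qquad0\le T\le1/s.$$

*(ii) Suppose that $n'/n\to1$, $w\to w_0$, $s\to0$ and $h/s\to\lambda\in[0,1]$. Then $D_h(w)/s$ converges in distribution to a law $F^\lambda$ that depends on these sequences only through $\lambda$. For $\lambda<1$ this law has no atoms. The law $F^0$ is concentrated on $(-\infty,0)$, and $F^1$ is the point mass at $\gamma_*=\max_{\|e\|\le1/2}\gamma^Te>0$.*

Proof. Let $v_w=(x_w,y)$ be the frontier point on the ray $w$, and let $z$ be the environment of $w$. Put

$$\hat\zeta=\hat\theta_h(v_w\mid z)-1=\exp\{-D_h(w)\}-1.$$

For (i) it suffices to show that $\hat\zeta\ge-Ch$ and that $P(\hat\zeta>Ts)\le Ce^{-cT}$ for $C\le T\le c/s$. The other values of $T$ are covered by changing the constants. For (ii) it suffices to find the limit of $\hat\zeta/s$. The claim about $F^0$ then follows from (i) and the absence of atoms.

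Write the points of the window as $z'=z+he$ with $\|e\|\le1/2$. We shall use

$$nh^rs^{1/\kappa}=(1-h/s)^{-1/\kappa}\ge1,\qquad\theta(v_w\mid z')=1+h\gamma^Te+o(h). \tag{8}$$

The remainder is $o(h)$ as $(w,h)\to(w_0,0)$, and is uniformly $O(h)$ for $w$ near $w_0$.

*FDH.* We have $\hat\zeta\le ts$ if and only if some observation in the window falls in the orthant

$$O_t=\{(x',y')\mid x'\le(1+ts)x_w,\ y'\ge y\}.$$

By free disposability, $O_t\cap\Psi_{z'}$ is either empty or star-shaped about the corner of $O_t$. At the corner, $\theta(\cdot\mid z')$ equals $\theta(v_w\mid z')/(1+ts)$. Hence $\hat\zeta\ge\min_{z'}\theta(v_w\mid z')-1\ge-Ch$.

By Assumption 4F, near $v_0$ the function $\theta$ increases along every segment entering $O_t$ from its corner, at a rate bounded above and below. For $C\le T\le c/s$, the set $O_T\cap\Psi_{z'}$ therefore contains a cube of side $cTs$ near $v_0$, for every $z'$ in the window. By (8), $P(\hat\zeta>Ts)\le\exp(-cT^d)$.

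For fixed $t$, the set $O_t\cap\Psi_{z'}$ lies within distance $O(s)$ of $v_w$. Linearizing $\theta$ shows that its volume is

$$c_1s^d\{(t-\lambda\gamma^Te)_+^d+o(1)\},\qquad c_1^{-1}=d!\prod_{j=1}^d|\partial_j\theta(v_0\mid z_0)|,$$

uniformly in $e$. For $\lambda<1$ this gives the continuous limit

$$P(\hat\zeta>ts)\to\exp\left\{-\frac{c_1f_0}{(1-\lambda)^d}\int_{\|e\|\le1/2}(t-\lambda\gamma^Te)_+^d\,de\right\}.$$

For $\lambda=1$, the expected count in $O_t$ tends to infinity if $t>-\gamma_*$, and is eventually zero if $t<-\gamma_*$. Thus $\hat\zeta/s\to-\gamma_*$.

*DEA.* Use coordinates $v=v_w+P_wu+\zeta(x_w,0)$ with $u\in R^{d-1}$. The columns of $P_w$ form an orthonormal basis of the tangent hyperplane at $v_w$, chosen continuously in $w$. In these coordinates $\Psi_{z'}$ is the epigraph of a convex function $g_w(\cdot,z')$. The implicit function theorem gives, as $(w,u,h)\to(w_0,0,0)$,

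$$g_w(u,z+he)=\tfrac12u^T\Sigma u+h\gamma^Te+o(|u|^2+h), \tag{9}$$

where $\Sigma$ is positive definite.

Moreover $g_w(0,z')=\theta(v_w\mid z')-1$ and $|\nabla_ug_w(0,z')|\le Ch$. Taylor's formula on a small fixed ball, and convexity along half-lines outside it, give for all $u$

$$g_w(u,z')\ge\theta(v_w\mid z')-1-Ch^2+c\min(|u|^2,|u|). \tag{10}$$

Since no partial derivative vanishes, every direction of free disposal satisfies $\zeta\ge c|u|$. Together with (10), this gives

$$\hat\zeta\ge\min_{z'}\theta(v_w\mid z')-1-Ch^2\ge-Ch. \tag{11}$$

Rescale by $u=s^{1/2}u^*$ and $\zeta=s\zeta^*$. For $1\le T\le c/s$, consider the $2^{d-1}$ boxes, one for each choice of signs,

$$\{\sqrt T\le\pm u_j^*\le2\sqrt T\text{ for all }j,\quad C_1T/2\le\zeta^*\le C_1T\}.$$

For a large constant $C_1$, they lie in $\Psi_{z'}$ for every $z'$ in the window. By (8), all of them contain an observation from the window, except with probability $C\exp(-cT^{(d+1)/2})$. In that case the convex hull of the $u^*$-coordinates of these observations contains $[-\sqrt T,\sqrt T]^{d-1}$. Hence $\hat\zeta\le C_1Ts$, which proves (i).

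Let $\lambda<1$. By (8) and (9), the intensity of the points $(u^*,\zeta^*,e)$ converges in $L^1$ on bounded sets. The limit is a fixed multiple of $(1-\lambda)^{-1/\kappa}$ on

$$\{\zeta^*\ge\tfrac12u^{*T}\Sigma u^*+\lambda\gamma^Te,\ \|e\|\le1/2\}$$

and zero elsewhere. On bounded sets, the points therefore converge in total variation to the Poisson process with this intensity.

It remains to show that distant points do not matter. Fix $T$ and suppose that the boxes are occupied. Take $\Lambda$ so large that $\{|u^*|\le\Lambda,\ |\zeta^*|\le\Lambda^2\}$ contains them. Let $\zeta_\Lambda$ be the value at zero of the lower convex envelope of the points in this set. The envelope lies between $-C$ and $C_1T$ on $[-\sqrt T,\sqrt T]^{d-1}$. So it has a supporting plane at zero whose slope is bounded in terms of $T$ alone.

By (10), all the other points lie above this plane, once $\Lambda$ is large in terms of $T$ and $n$ is large. Directions of free disposal satisfy $\zeta^*\ge cs^{-1/2}|u^*|$, so they do not lead below the plane. Hence $\hat\zeta/s=\zeta_\Lambda$. The same localization holds for the Poisson process. Letting $n\to\infty$ and then $T\to\infty$, we find that $\hat\zeta/s$ converges in law to the value at zero of the lower convex envelope of the Poisson points.

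If this value equals a given $t$, then $(0,t)$ lies in the affine hull of at most $d$ of the points $(u^*,\zeta^*)$. That event has probability zero, so the limit has no atoms.

Finally let $\lambda=1$ and $t>-\gamma_*$. By (9), we can place in each orthant of $u^*$ a small box that lies below level $t$ and is feasible for an open set of $e$. The intensity tends to infinity, so all these boxes are occupied with probability tending to one. Then $\hat\zeta\le ts$. With (8) and (11), this gives $\hat\zeta/s\to-\gamma_*$. ■

The next lemma expresses that the estimator at one unit is nearly independent of the data outside its window.

**Lemma 3** *Fix a ray and a bandwidth.*

*(i) The estimates computed from the first $k$ and the first $l\ge k$ terms of an i.i.d. sequence differ with probability at most $(d+1)(l-k)/l$.*

*(ii) Let $O\subset R^r$ contain the window, and let $k=\lfloor(n-m)P(Z\in O)\rfloor\ge1$. On an enlarged probability space there are $k$ observations, independent of the calibration sample and of the training observations with $Z\notin O$, whose estimate $\theta_h^\circ$ satisfies $P(\theta_h^\circ\ne\hat\theta_h)\le Ck^{-1/2}$. The same observations serve for all windows contained in $O$.*

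Proof. If the estimate from $l$ observations is infinite, so is the other. If it is finite, it is attained by a subset of at most $d+1$ observations, by Carathéodory's theorem. Choose such a subset uniformly at random. By symmetry, it contains a given index with probability at most $(d+1)/l$. The estimates agree if it contains no index above $k$. This proves (i).

For (ii), generate the training observations with $Z\in O$ as the first $n_O$ terms of an i.i.d. sequence from their conditional law. Take this sequence independent of the binomial count $n_O$ and of all other observations. Compute $\theta_h^\circ$ from its first $k$ terms. By (i), the probability in question is at most $(d+1)E|n_O-k|/k\le Ck^{-1/2}$. ■

We can now identify the distribution of the error across nearby units with the sampling distribution at the fixed unit.

**Lemma 4** *Under the assumptions of Lemma 2, the conclusions of Theorem 3 hold for the family $\{\hat\theta_h\mid h\in\mathcal H\}$ with probability tending to one, with $\Delta=o(\delta_n)$. Moreover, for every continuous real function $g$ on $[-\infty,\infty]$,*

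$$\max_{h\in\mathcal H}\left|\int g(t/s(h))\,dG_h(t)-Eg(\tilde D_h/s(h))\right|\to0\quad\text{in probability}. \tag{12}$$

Proof. In polar coordinates, the density of $(W,U)$ is $|x|^p$ times the density of $(X,Y,Z)$. By Assumption 3, for $w$ near $w_0$, the density of $W$ and the functions $a$ and $\bar f$ are bounded above and away from zero. Also $|f(u\mid w)-a(w)|\le Cu$ for small $u\ge0$. Thus Assumption 1 holds on $B_n$. Writing $Q=Q_{B_n}$, we have

$$A_{B_n}\asymp\tau^{d+r-1},\qquad\sup_{z'}Q(\|z-z'\|\le h)\le C(h/\tau)^r,\qquad\eta_{B_n}\le C\tau+CQ(|D_h|>\tau).$$

Lemma 2(i) gives $EQ(|D_h|>\tau)\le Ce^{-c/\tau}$ for $h\in\mathcal H$. By Markov's inequality and a union bound,

$$P\left\{\max_{h\in\mathcal H}Q(|D_h|>\tau)\le\tau\right\}\to1. \tag{13}$$

On this event, $\eta_{B_n}\le\varepsilon/10$ for every candidate when $n$ is large. With $\xi=1/n$ we have $\Delta=O((\log n)^C/n)=o(\delta_n)$. This proves the first claim.

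The integral in (12) equals $\Gamma_h=\int g(D_h(w)/s(h))\,Q(dw)$. Every sequence of pairs $(h,w)\in\mathcal H\times B_n$ has a subsequence along which $h/s(h)$ converges. Lemma 2(ii) therefore gives

$$\max_{h\in\mathcal H}|E\Gamma_h-Eg(\tilde D_h/s(h))|\to0.$$

If the environments of $w$ and $w'$ are more than $h$ apart, their windows are disjoint. Apply Lemma 3(ii) with $O$ equal to the window of $w$, so that $k\ge cnh^r$. It bounds the covariance of the integrands at $w$ and $w'$ by $C(nh^r)^{-1/2}$. Hence

$$\mathrm{Var}(\Gamma_h)\le C(h/\tau)^r+C(nh^r)^{-1/2}.$$

On $\mathcal H$, each of the two terms is at most $C\tau$ and runs through a geometric progression. Thus $\sum_{h\in\mathcal H}\mathrm{Var}(\Gamma_h)\le C\tau/\varepsilon\to0$. Chebyshev's inequality proves (12). ■

In the following theorem, $\mathrm{MSE}(\hat h)$ is the deterministic risk function evaluated at the selected bandwidth.

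**Theorem 4** *Let Assumptions 2 and 3 hold, together with 4F for conditional FDH or 4D for conditional DEA. Then $\inf_{h>0}\mathrm{MSE}(h)\asymp\delta_n^2$, and*

$$\frac{\mathrm{MSE}(\hat h)}{\inf_{h>0}\mathrm{MSE}(h)}\to1\quad\text{in probability}. \tag{14}$$

*Moreover, for every $\alpha\in(0,1)$,*

$$P\left\{\tilde\theta_{\hat h}\exp(\hat t_{\alpha/2})<\theta_0\le\tilde\theta_{\hat h}\exp(\hat t_{1-\alpha/2})\right\}\to1-\alpha, \tag{15}$$

*and the length of this interval is $O_P(\delta_n)$.*

Proof. *Step 1: the risk function.* By Lemma 2(i), the variables $\min(|D_h(w)|,1)/s(h)$ and $\min(|\tilde D_h|,1)/s(h)$ have uniformly bounded fourth moments, for $w$ near $w_0$ and $s(h)\le c$. Hence, whenever $s(h)\to0$ and $h/s(h)\to\lambda$,

$$\mathrm{MSE}(h)/s(h)^2\to\int t^2\,dF^\lambda(t)\in(0,\infty). \tag{16}$$

Passing to subsequences shows that $\mathrm{MSE}(h)\asymp s(h)^2$ uniformly on the interval $[h_-,h_+]=\{h\mid s(h)\le\tau^2\}$.

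The sequences $h_-$ and $h_+$ have $\lambda=0$ and $\lambda=1$, respectively. The error $\tilde D_h$ is nondecreasing in $h$. By Lemma 2(ii), $\tilde D_h\le-c\tau^2$ for all $h<h_-$ with probability bounded away from zero. The same is true of the event that $\tilde D_h\ge c\tau^2$ for all $h>h_+$. So $\mathrm{MSE}(h)\ge c\tau^4$ outside $[h_-,h_+]$.

It follows that the infimum is of order $\delta_n^2$, and that any asymptotically minimizing sequence has $h\asymp\delta_n$. Moving such a sequence to the nearest grid point multiplies $h$ by $1+o(1)$. By (16), there is a nonrandom $h^*\in\mathcal H$ with $\mathrm{MSE}(h^*)/\inf_h\mathrm{MSE}(h)\to1$.

*Step 2: optimality.* Fix $\Lambda$ and put $g(t)=\min(t^2,\Lambda^2)$. By (12), (16) and the fourth moment bound, uniformly in $h\in\mathcal H$,

$$\frac{\sigma_{5\varepsilon}(G_h)^2}{s(h)^2}\ge\int g(t/s(h))\,dG_h(t)-5\varepsilon\Lambda^2\ge\frac{\mathrm{MSE}(h)}{s(h)^2}-\frac{C}{\Lambda^2}-o_P(1).$$

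Since $\Lambda$ is arbitrary, $\sigma_{5\varepsilon}(G_{\hat h})^2\ge\{1-o_P(1)\}\mathrm{MSE}(\hat h)$.

Write $s^*=s(h^*)$. On the event in (13), $G_{h^*}$ has mass at most $\varepsilon$ outside $[-1,1]$. Therefore

$$\frac{\sigma_\varepsilon(G_{h^*})^2}{s^{*2}}\le\int g(t/s^*)\,dG_{h^*}(t)+\int\left\{\frac{\min(t^2,1)}{s^{*2}}-\Lambda^2\right\}_+dG_{h^*}(t).$$

The first term is at most $\mathrm{MSE}(h^*)/s^{*2}+o_P(1)$. The second has expectation at most $C/\Lambda^2$. Hence $\sigma_\varepsilon(G_{h^*})^2\le\{1+o_P(1)\}\mathrm{MSE}(h^*)$. The oracle inequality of Theorem 3, with $\Delta=o(\delta_n)$, now gives (14). In particular $s(\hat h)=O_P(\delta_n)$.

*Step 3: the quantiles.* Fix $\Lambda$ and restrict attention to $h\in\mathcal H$ with $s(h)\le\Lambda\delta_n$. All limit points $\lambda$ of $h/s(h)$ are then below one, so the laws $F^\lambda$ are continuous.

Apply (12) to a countable dense family of functions $g$. Every subsequence has a further subsequence along which all these convergences are almost sure. Along it, for any choice of bandwidths with $h/s(h)\to\lambda$, the rescaled laws $G_h$ and $F_{n,h}$ both converge weakly to $F^\lambda$. Weak convergence to a continuous distribution function is uniform. Hence, over the restricted set,

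$$\max_h\sup_t|G_h(t\pm\Delta)-F_{n,h}(t)|\to0\quad\text{in probability}.$$

Combine this with (6) and $s(\hat h)=O_P(\delta_n)$. For every $\beta\in(0,1)$ we obtain

$$F_{n,\hat h}(\hat t_\beta)\to\beta\quad\text{in probability}. \tag{17}$$

By Lemma 2(i), this also gives $\hat t_\beta=O_P(\delta_n)$.

*Step 4: coverage after selection.* Let $O=\{z\mid\|z-z_0\|\le\tau^2/2\}$. For every $h\in\mathcal H$, this set contains the window at $z_0$ and is disjoint from the windows of all rays in $B_n$. Thus $(\hat h,\hat t_\beta)$ depends only on $\omega$, the calibration sample and the training observations outside $O$. It is therefore independent of the family $\{\theta_h^\circ\}$ given by Lemma 3(ii) at $(x_0,y_0,z_0)$.

The two parts of Lemma 3 give

$$P(\theta_h^\circ\ne\tilde\theta_h\text{ for some }h\in\mathcal H)\le C\tau^{-3/2}\{(n\tau^{2r})^{-1/2}+m/n\}\to0.$$

In particular, the distribution function of $\log(\theta_0/\theta_h^\circ)$ is uniformly within $o(1)$ of $F_{n,h}$. Replace $\tilde\theta_h$ by $\theta_h^\circ$ and condition on $(\hat h,\hat t_\beta)$. By (17),

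$$P(\tilde D_{\hat h}\le\hat t_\beta)=EF_{n,\hat h}(\hat t_\beta)+o(1)\to\beta.$$

Taking differences proves (15). Since $\beta$ is arbitrary, we also have $\tilde D_{\hat h}=O_P(\delta_n)$. The claim about the length follows. ■

Taking $\beta=1/2$ shows that the corrected estimator $\tilde\theta_{\hat h}\exp(\hat t_{1/2})$ is asymptotically median unbiased. Step 1 also shows the cost of undersmoothing. If $h=o((nh^r)^{-\kappa})$, as a negligible localization bias requires when $\gamma\neq0$, then $\mathrm{MSE}(h)/\mathrm{MSE}(\hat h)\to\infty$ in probability.

## 5 Concluding remarks

When the density is positive at the frontier, held-out scores carry the distribution of the estimation error, bias included. This yields confidence intervals for estimators that have no known limit theory. For conditional FDH and DEA at a regular point, it also yields an asymptotically optimal bandwidth and a valid interval at that bandwidth. No resampling is needed, and no derivative of the frontier is estimated.

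The results have limits. For an arbitrary estimator, the coverage is an average over units and the oracle inequality concerns a trimmed loss. The pointwise statements require the assumptions of Section 4, and do not cover points where the environmental gradient vanishes. Densities that vanish at the frontier are excluded throughout. The logarithmic tuning sequences of Section 4 were chosen to keep the proofs simple, and their best choice in moderate samples has not been studied here.
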